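# Stable Alliances on Nested Event Trees: The Exact Cost of Stability and the Limit of Efficient Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative game that arises when nations with partially aligned interests jointly allocate resources over a nested event tree. Losses are transferable, and a seceding coalition relies on its own resources. For the logit model of Lunday, Sherali, and Glickman, without side constraints on the probabilities, we show that one constant, $\Gamma=1/(1-e^{-1/3})\approx3.528$, governs both stability and computation. When resources are bought at fixed prices, shares that no coalition can undercut always cover a fraction $1/\Gamma$ of the optimal spending plus expected loss, and no larger fraction can be guaranteed. This optimum can be approximated in polynomial time within any factor above $\Gamma$, up to an exponentially small additive error, and within no factor below $\Gamma$ unless P = NP. Under a single budget constraint, $\Gamma$ is also the threshold budget multiplier for any constant-factor guarantee on risk. The stability bound extends, with exact constants, to event trees with arbitrary monotone response curves in which at least one stage responds to a single index of effort at each site.

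*Key words:* combating terrorism; event trees; cooperative games; core; approximation algorithms; hardness of approximation

## 1. Introduction

Nations that face the same terrorist organizations agree on little beyond the wish to reduce risk. Dismantling a capability helps every nation that it threatens. Hardening a target helps those with citizens or assets there. An alliance must therefore choose a plan and divide its burden so that no group of members prefers to act alone.

Lunday et al. (2010) formulate the problem of a single planner as the *nested event tree optimization* (NETO) model. Each path of the tree contributes the product of three logit probabilities, for capability, intent, and vulnerability, and an exponentially mitigated consequence. Building on Sherali et al. (2008), they solve this nonconvex program by convergent branch-and-bound methods. They leave open the cooperative game among nations with partially aligned interests that face several terrorist organizations.

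The core of this game can be empty, so we ask how much of the optimal total cost can be charged without provoking secession. The answer depends on two counts. A stage of the tree is *dedicated* if each of its sites responds to one index of effort, as a capability does in NETO. A stage is *mixed* if different paths may weight the same resources differently. With $r\ge1$ dedicated and $d$ mixed stages, we prove that the worst-case ratio of the optimal cost to the chargeable amount is exactly

$$
\Gamma(r,d)=\begin{cases}1,& r=1,\ d=0,\\[2pt] 1/(1-e^{-1/d}),& r=1,\ d\ge1,\\[2pt] d+r/2,& r\ge2.\end{cases}\tag{1}
$$

The upper bound holds for all nonincreasing response curves and for any numbers of nations, targets, and resources. Table 1 gives the resulting values for NETO.

**Table 1. Exact Worst-Case Ratios for NETO with Priced Resources**

| Countermeasure resources | Consequence resources | $(r,d)$ | Ratio |
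|---|---|---|---|
| One type | None | $(2,0)$ | $1$ (nonempty core) |
| One type | One type | $(3,0)$ | $3/2$ |
| Any number | None | $(1,2)$ | $1/(1-e^{-1/2})\approx2.541$ |
| Any number | Any number | $(1,3)$ | $1/(1-e^{-1/3})\approx3.528$ |

Earlier stability results rest on other structures. Foley (1970) shows that Lindahl equilibria lie in the core of convex public-good economies, and Champsaur (1975) treats a single public good. Gopalakrishnan and Sankaranarayanan (2022) prove submodularity for a network security game with binary decisions. Mutzari et al. (2021) compute core solutions for defenders who face a strategic attacker. Jiang et al. (2020) obtain approximate stability for arbitrary monotone preferences, in a setting without transfers. Our ratio is a multiplicative form of the cost of stability of Bachrach et al. (2009).

The closest technical work concerns covering problems. Owen (1975) and Deng et al. (1999) derive stable shares from linear programming duality. Lovász (1975) proves the bound $r/2$ for vertex cover in $r$-partite hypergraphs, and Aharoni et al. (1996) show that it is tight. The case $d=0$ of (1) carries their results over to event trees. Xie and Ahmed (2020) scale a relaxation to obtain bicriteria guarantees for chance-constrained covering. Constants of the form $1/(1-e^{-1/d})$ arise as upper bounds from Goemans's random threshold for prize-collecting problems (see Williamson and Shmoys 2011). Our rounding combines these three devices.

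On the hardness side, Kumar et al. (2011) convert linear programming gaps into hardness results under the Unique Games Conjecture. Dinur et al. (2005) and Sachdeva and Saket (2011) obtain nearly tight NP-hardness for hypergraph vertex cover from biased long codes. We adapt the latter method and show that one mixed stage removes its loss entirely.

This paper makes three contributions. First, we give a linear program that yields stable shares and a plan within the factor (1). Second, we show that this factor is exact, even with the response curves and index structure of NETO. Third, we prove that when $d\ge1$ it is NP-hard to improve the factor, even for one nation.

We formulate the game in §2 and develop the algorithm in §3. The matching lower bounds appear in §4 and §5. In §6, we treat two favorable special cases, and §7 discusses limitations.

## 2. Model Formulation

We use the following notation:

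- $\mathcal A$: the set of nations, with coalitions $T\subseteq\mathcal A$.
- $x\ge0$: a *plan*, that is, a vector of resource applications, with unit prices $c>0$.
- $E_a$: the finite set of paths that harm nation $a$, with unmitigated losses $w_e\ge0$.
- $\ell_{ek}$: a linear form with nonnegative coefficients, giving the effort at stage $k$ of path $e$.
- $h_{ek}:[0,\infty)\to[0,1]$: a nonincreasing, right-continuous response curve.

The risks of a nation and of a coalition are

$$
R_a(x)=\sum_{e\in E_a}w_e\prod_{k=1}^{r+d}h_{ek}(\ell_{ek}(x)),\qquad R_T=\sum_{a\in T}R_a .\tag{2}
$$

The model has **type $(r,d)$** if the variables split into disjoint groups called *sites* and a remainder of *mixed variables*, as follows.

- Each site $i$ belongs to one stage $k\le r$ and has one nonnegative linear form $\ell_i$ in its own variables.
- For $k\le r$, each $\ell_{ek}$ is zero or equals $\ell_i$ for a site $i$ of stage $k$.
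- For $k>r$, each $\ell_{ek}$ is an arbitrary nonnegative form in the mixed variables.

Throughout, $r\ge1$ and $d\ge0$ are fixed, and $\Gamma=\Gamma(r,d)$.

In NETO, a path is a triple $(i,n,j)$ consisting of a capability, a target, and an outcome. Several terrorist organizations are represented by listing the capabilities of each. Every nation attaches its own loss $w_e$ to each path. The first three curves are logit,

$$
h(s)=\frac{p}{(1-p)e^{s}+p},\tag{3}
$$

where $p\in(0,1)$ is the baseline probability, and the fourth curve is $e^{-s}$.

The first form depends only on $i$ and uses the resources applied to capability $i$. The second depends on $(i,n)$ and the third on $(i,n,j)$. Both use the resources at target $n$. The fourth depends on $(i,n,j)$ and uses the resources applied to outcome $j$. Hence NETO has type $(1,3)$. With one countermeasure type, each target is a site, and its two probabilities merge into one curve. With one consequence resource, each outcome is a site. This explains the types in Table 1. We omit the side constraints on probabilities, numbered (8)–(11) in Lunday et al. (2010).

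Let nation $a$ have an endowment $b^a\ge0$, and write $b(T)=\sum_{a\in T}b^a$. Given a matrix $A\ge0$ and a vector $c^0\ge0$, the cost of coalition $T$ is

$$
\nu(T)=\inf\{c^0\!\cdot x+R_T(x):\ Ax\le b(T),\ x\ge0\}.\tag{4}
$$

We focus on two cases:

- In the **priced game**, $c^0=c$ and there are no resource constraints.
- In the **budget game**, $c^0=0$ and the only constraint is $c\cdot x\le B(T)=\sum_{a\in T}B^a$.

A vector $\sigma\in\mathbb R^{\mathcal A}$ of *shares* is **stable** if $\sigma(T)\equiv\sum_{a\in T}\sigma_a\le\nu(T)$ for all $T\subseteq\mathcal A$. The core consists of the stable vectors with $\sigma(\mathcal A)=\nu(\mathcal A)$. In the priced game, $\nu(\mathcal A)-\sigma(\mathcal A)$ is the outside subsidy needed to support the shares $\sigma$.

## 3. Algorithmic Development

### 3.1. Reformulation

Suppose first that every curve is a step function with finitely many steps. It is then a nonnegative combination of indicators $\mathbf 1[s<\tau]$ with $\tau\in(0,\infty]$. Expanding (2) gives

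$$
R_a(x)=\sum_{j\in\mathcal J_a}w_j\,\mathbf 1[\ell_{jk}(x)<\tau_{jk}\text{ for all }k].
$$

We call each $j$ a *clause*, and say that it *fails* when its indicator equals one. The sets $\mathcal J_a$ are disjoint, and their total size is polynomial because $r+d$ is fixed. Stage $k$ is *absent* from clause $j$ if $\ell_{jk}=0$ or $\tau_{jk}=\infty$.

### 3.2. Linear Programming Relaxation

Let $\tau_{i1}<\tau_{i2}<\cdots$ be the finite thresholds used at site $i$, and put $\tau_{i0}=0$. Introduce a variable $\phi_{iq}$ for reaching the threshold $\tau_{iq}$. Define $f_{jk}$ as follows:

- $f_{jk}=0$ if stage $k$ is absent from clause $j$.
- $f_{jk}=\phi_{iq}$ if $k\le r$ and clause $j$ compares $\ell_i$ with $\tau_{iq}$ at that stage.
- $f_{jk}=\ell_{jk}(x)/\tau_{jk}$ if $k>r$ and the stage is present.

Consider the program

$$
\begin{aligned}
\mathrm{LP}(T):\quad\min\ & c^0\!\cdot x+\sum_j w_jz_j\\
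\text{subject to }& z_j+\sum_k f_{jk}\ge\mathbf 1[a\in T]&&\forall a,\ j\in\mathcal J_a,\\
&\sum_q(\tau_{iq}-\tau_{i,q-1})\phi_{iq}\le\ell_i(x),\quad \phi_{i1}\ge\phi_{i2}\ge\cdots&&\forall i,\\
&Ax\le b(T),\quad (x,\phi,z)\ge0 .
\end{aligned}
$$

**Proposition 1.** *An optimal dual solution of $\mathrm{LP}(\mathcal A)$ yields stable shares whose sum is the optimal value of $\mathrm{LP}(\mathcal A)$.*

**Proof.** Given a feasible plan for $T$, put $\phi_{iq}=\mathbf 1[\ell_i(x)\ge\tau_{iq}]$, and let $z$ indicate the failed clauses of members of $T$. This solution is feasible, so the value of $\mathrm{LP}(T)$ is at most $\nu(T)$.

Let $\lambda\ge0$ and $\beta\ge0$ be optimal multipliers for the clause and resource constraints of $\mathrm{LP}(\mathcal A)$. Put $\sigma_a=\sum_{j\in\mathcal J_a}\lambda_j-\beta\cdot b^a$. Only the right-hand side depends on $T$, so this dual solution is feasible for every $\mathrm{LP}(T)$, with value $\sigma(T)$. Weak duality gives stability, and strong duality gives the sum. $\square$

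### 3.3. Rounding Algorithm

**Step 0. Relaxation.** Find an optimal solution $(\bar x,\phi,z)$ of $\mathrm{LP}(\mathcal A)$, together with the shares $\sigma$ of Proposition 1.

**Step 1. Thresholds.** Draw $U$ uniformly from $(0,1)$. If $r=1$, put $U_1=U$. If $r\ge2$, form $U_1,\dots,U_r$ from pairs $(U,1-U)$ and, when $r$ is odd, one triple $(U,\{U+\frac12\},1-\{2U\})$. Here braces denote fractional parts. Each $U_k$ is uniform, and $\sum_kU_k=r/2$ when $r\ge2$. Put $\theta_k=U_k/\Gamma$ and $\Theta=\sum_{k\le r}\theta_k$. Note that $\Theta\le1$, strictly so if $d\ge1$.

**Step 2. Dedicated Stages.** For each site $i$ of stage $k$, let $L_i$ be the largest $\tau_{iq}$ with $\phi_{iq}\ge\theta_k$, or zero if there is none. Multiply the variables of the site by $L_i/\ell_i(\bar x)$, where $0/0=0$.

**Step 3. Mixed Stages.** Multiply the mixed variables by $t=d/(1-\Theta)$, taking $t=0$ if $d=0$.

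**Proposition 2.** *For step curves, the resulting random plan $X$ satisfies $\mathbb E X\le\Gamma\bar x$ coordinatewise, and clause $j$ fails with probability at most $\Gamma z_j$. Hence*

$$
\mathbb E[AX]\le\Gamma b(\mathcal A),\qquad \mathbb E[c^0\!\cdot X+R_{\mathcal A}(X)]\le\Gamma\sigma(\mathcal A).\tag{5}
$$

**Proof.** Each $\theta_k$ has density $\Gamma$ on $(0,1/\Gamma)$. Since $\phi_{iq}$ is nonincreasing in $q$,

$$
\mathbb E L_i=\sum_q(\tau_{iq}-\tau_{i,q-1})\Pr[\theta_k\le\phi_{iq}]\le\Gamma\ell_i(\bar x).
$$

Suppose $d\ge1$. If $r\ge2$, then $t=d/(1-r/(2\Gamma))=\Gamma$. If $r=1$, then $\mathbb Et=-\Gamma d\ln(1-1/\Gamma)=\Gamma$. This proves $\mathbb EX\le\Gamma\bar x$.

Now suppose that clause $j$ fails. Then $f_{jk}<\theta_k$ for $k\le r$, and $tf_{jk}<1$ for $k>r$. Thus $\sum_{k>r}f_{jk}\le1-\Theta$, which also holds when $d=0$. The clause constraint gives

$$
1\le z_j+f_{j1}+(\Theta-\theta_1)+(1-\Theta).
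$$

Therefore $f_{j1}<\theta_1\le f_{j1}+z_j$, an event of probability at most $\Gamma z_j$. $\square$

**Theorem 1.** *Consider any model of type $(r,d)$.*

(a) *The priced game has stable shares with $\nu(\mathcal A)\le\Gamma\sigma(\mathcal A)$.*

(b) *For every $\epsilon>0$, the budget game has stable shares and a plan with*

$$
c\cdot x\le(1+\epsilon)\Gamma B(\mathcal A),\qquad R_{\mathcal A}(x)\le(1+1/\epsilon)\Gamma\sigma(\mathcal A).
$$

*For rational data and tabulated step curves, such shares and plans can be found in polynomial time.*

**Proof.** For step curves, (a) follows from (5). By Markov's inequality, the two bounds in (b) are violated with probabilities strictly below $1/(1+\epsilon)$ and $\epsilon/(1+\epsilon)$. Hence some outcome satisfies both.

To remove the randomness, lower $t$ to the largest of the numbers $0$ and $1/f_{jk}$, $k>r$, that does not exceed it. No clause changes status. The plan is then a step function of $U$ with polynomially many values, which we enumerate.

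For general curves, use the step minorants $h^{(m)}(s)=\frac1m\sum_{q=1}^m\mathbf 1[h(s)>q/m]$, which are within $1/m$ of $h$. Lowering the curves lowers every $\nu(T)$, so the shares obtained remain stable in the original game. Replace them by a stable vector of maximum sum, and let $m\to\infty$. This proves (a). For (b), the plans lie in a compact set and $R_{\mathcal A}$ is lower semicontinuous, so any accumulation point suffices. $\square$

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $\eta>0$. For NETO with rational data, including the baseline probabilities, we can compute stable shares and a plan in time polynomial in the input size and $\log(1/\eta)$ such that:*

- *in the priced game, $c\cdot x+R_{\mathcal A}(x)\le(\Gamma+\epsilon)\sigma(\mathcal A)+\eta$;*
- *in the budget game, $c\cdot x\le(\Gamma+\epsilon)B(\mathcal A)$ and $R_{\mathcal A}(x)\le O(1/\epsilon)\,\sigma(\mathcal A)+\eta$.*

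**Proof.** The logarithm of every NETO curve is 1-Lipschitz. Take a grid of spacing $\epsilon'$, ending where the curve falls below $2^{-g}$. Rounding down on this grid gives a rational step minorant $h'$ with $h\le(1+O(\epsilon'))h'+2^{-g}$. Its number of steps is polynomial in the input size, $g$, and $1/\epsilon'$. Apply Theorem 1 to these minorants, with $\epsilon'$ a small multiple of $\epsilon$ and $2^{-g}\sum_ew_e$ at most a small multiple of $\eta$. $\square$

Because $\sigma(\mathcal A)\le\nu(\mathcal A)$, these are also approximation guarantees for a single planner.

**Remark 1.** Proposition 2 allows separate stocks of each resource, but bounds their use only in expectation. For a deterministic bound, take $t=r+d+1$ and all $\theta_k=1/t$. Then $X\le t\bar x$, and a failed clause has $z_j\ge1/t$. For NETO, this uses at most five times each stock and loses a factor of five in the objective, apart from the discretization error.

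## 4. Worst-Case Analysis

We build the extremal examples from simple covering problems and then convert them into NETO instances. Assume that $\Gamma>1$. Constants hidden by $O(\cdot)$ depend only on $r$ and $d$.

### 4.1. Clause Systems

A *clause system* has nonnegative variables with positive prices, each assigned to one stage. The variables of stages $k\le r$ are its sites. A clause specifies at most one site from each dedicated stage and a sum of variables from each mixed stage. Sums may be empty or contain repetitions, but every clause contains some variable. The clause is *satisfied* if one of its sites or sums is at least one.

Let $\mathrm{opt}$ be the least cost of satisfying all clauses. Let $\mathrm{frac}$ be the least cost of a nonnegative vector for which the distinct variables of every clause total at least one.

The prices will come from the following constant $D$ and function $W$. Put $W(\theta)=0$ for $\theta\ge1/\Gamma$. For $0\le\theta\le1/\Gamma$, put

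$$
\begin{aligned}
r=1:&\quad D=d^2e^{1/d},&&W(\theta)=D-d^2/(1-\theta);\\
r\ge2:&\quad D=\Gamma^2,&&W(\theta)=\Gamma-\Gamma^2\theta .
\end{aligned}
$$

The function $W$ is Lipschitz and is strictly decreasing on $[0,1/\Gamma]$.

**Lemma 1.** *We have $r\int_0^1W+d=D/\Gamma$. Moreover, if $\theta_k\in[0,1]$, $t_l>0$, $\eta\ge0$, and $\sum_{k=1}^r\theta_k+\sum_{l=1}^d1/t_l\le1+\eta$, then*

$$
\sum_kW(\theta_k)+\sum_lt_l\ge D-O(\eta).
$$

**Proof.** Let $r\ge2$. Then $\int W=1/2$, which gives the identity. Summing the inequalities $W(\theta_k)\ge\Gamma-\Gamma^2\theta_k$ and $t_l\ge2\Gamma-\Gamma^2/t_l$ gives the lower bound $\Gamma(r+2d)-\Gamma^2(1+\eta)=D(1-\eta)$.

Let $r=1$. Then $\int W=D/\Gamma+d^2\ln(1-1/\Gamma)=D/\Gamma-d$. If $\eta=0$, the Cauchy–Schwarz inequality gives $\sum_lt_l\ge d^2/(1-\theta_1)\ge D-W(\theta_1)$. In general, apply this to $\theta_1/(1+\eta)$ and $(1+\eta)t_l$, and use the Lipschitz property. $\square$

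Take a large integer $K$. The *grades* are the integers $1\le m\le\lceil K/\Gamma\rceil$, all of which are below $K$. Put $\omega_m=W((m-1)/K)-W(m/K)>0$. Telescoping and Lemma 1 give

$$
\sum_{m'>m}\omega_{m'}=W(m/K),\qquad r\sum_m\omega_m\frac mK+d=\frac D\Gamma+O(1/K).\tag{6}
$$

**Proposition 3.** *There is a clause system with $\mathrm{frac}\le D/\Gamma+O(1/K)$ and $\mathrm{opt}\ge D-O(1/K)$, whose sites have total price $rW(0)$.*

**Proof.** Each dedicated stage has one site of each grade $m$, with price $\omega_m$. Each mixed stage has $K$ variables of price one. Include a clause for every choice of grades $m_k$ and of subsets $Z_l$ of the mixed stages with $\sum_km_k+\sum_l|Z_l|\ge K$. Here $m_k=0$ is allowed and means that no site is used. Assigning $m/K$ to each site of grade $m$ and $1/K$ to each mixed variable proves the bound on $\mathrm{frac}$.

Let $x$ satisfy all clauses. Let $m_k$ be the largest grade in stage $k$ whose site is below one, or zero if there is none. Let $t_l$ be the total of the $l$th mixed stage. By (6), the cost is at least $\sum_kW(m_k/K)+\sum_lt_l$.

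The clause consisting of an entire mixed stage gives $t_l\ge1$. The $q_l=\lceil K/t_l\rceil-1$ smallest variables of that stage sum to at most $q_lt_l/K<1$. Hence $\sum_km_k+\sum_lq_l<K$, since otherwise a clause would be violated. It follows that $\sum_km_k/K+\sum_l1/t_l\le1+d/K$, and Lemma 1 applies. $\square$

### 4.2. Realization as NETO Instances

NETO permits only one intent form for each pair of a capability and a target. In a clause system, by contrast, a site may meet the same mixed variables in many clauses. The next lemma removes this discrepancy.

Call a system with $r=1$ *separated* if its mixed variables and its clauses are divided into blocks with two properties. Each clause uses only the mixed variables of its own block, and each site occurs in at most one clause per block.

**Lemma 2.** *Fix $\epsilon\in(0,1)$. From a system with $r=1$ whose sites have total price $C$, we can construct in polynomial time a separated system with*

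$$
\mathrm{frac}'\le\mathrm{frac},\qquad(1-\epsilon)(\mathrm{opt}-\epsilon C)\le\mathrm{opt}'\le\mathrm{opt}.
$$

**Proof.** Delete unused sites. Let $M$ be the number of clauses, and choose a prime $P\ge2M/\epsilon^3$ of polynomial size. For each site $i$, fix a map $\psi_i$ from $\mathbb Z_P$ onto the clauses containing $i$, with every fiber of size at least $P/(2M)$.

For each $n\in\mathbb Z_P$, create a block containing a copy of the mixed variables, at $1/P$ times their prices, and a copy of every clause that has no site. Replace each site $i$ by copies $(i,\alpha,\beta)$ with $\alpha,\beta\in\mathbb Z_P$, at $1/P^2$ times its price. In block $n$, include the clause $\psi_i(\alpha n+\beta)$ with site $(i,\alpha,\beta)$. This system is separated, and copying solutions proves both upper bounds.

Now take a feasible solution that spends $X_1$ on sites and $X_2$ on mixed variables. At the original prices, the average block costs $X_2$. Hence the set $G$ of blocks costing at most $X_2/(1-\epsilon)$ has $|G|\ge\epsilon P$.

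Let $V_n$ be the set of original sites that lie in some clause not satisfied by the mixed variables of block $n$. Block $n$, with the sites of $V_n$ set to one, satisfies the original system. Thus

$$
\mathrm{opt}\le\frac{X_2}{1-\epsilon}+\frac1{|G|}\sum_{n\in G}\sum_{i\in V_n}c_i .
$$

The sites that lie in $V_n$ for fewer than $\epsilon|G|$ blocks of $G$ contribute at most $\epsilon C$ to the last term.

For any other site $i$, choose $(\alpha,\beta)$ uniformly. Consider, for each $n$, the event that the mixed variables of block $n$ do not satisfy $\psi_i(\alpha n+\beta)$. These events are pairwise independent, and their probabilities sum to at least $\epsilon^2P/(2M)\ge1/\epsilon$. By Chebyshev's inequality, one of them occurs with probability at least $1-\epsilon$. So at least this fraction of the copies of $i$ have value at least one.

These other sites therefore have total price at most $X_1/(1-\epsilon)$. We conclude that $\mathrm{opt}\le(X_1+X_2)/(1-\epsilon)+\epsilon C$. $\square$

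**Lemma 3.** *Fix a rational $\epsilon\in(0,1)$ and let $\Lambda\ge2$. Each clause $j$ can be replaced by a path with the same forms whose expected loss $F_j$ satisfies*

- *$F_j(x)\le1/\Lambda$ if $x$ satisfies the clause;*
- *$F_j(x)\ge\Lambda$ if $x/(1-\epsilon)$ does not.*

*The curves are logit, except that the last may be chosen exponential. The forms are rescaled by constants, and the new data are rational, of size polynomial in $\log\Lambda$.*

**Proof.** Use the loss $w=e^{g(1-\epsilon/2)}$ and the logit curve $1/(1+e^{(2g/\epsilon)(s-1+\epsilon)})$. For an exponential stage, use $e^{-gs}$. If some form is at least one, then $F_j\le e^{-g\epsilon/2}$. If all forms are below $1-\epsilon$, then $F_j\ge2^{-(r+d)}e^{g\epsilon/2}$. Replacing $w$ and the baseline odds by integers within a factor of two changes $F_j$ by a bounded factor. An integer $g=O(\epsilon^{-1}\log\Lambda)$ therefore suffices. $\square$

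For a system with $M$ clauses, Lemma 3 has two consequences for the total risk $R=\sum_jF_j$:

$$
x\text{ satisfies all clauses}\ \Rightarrow\ R(x)\le M/\Lambda;\qquad c\cdot x<(1-\epsilon)\,\mathrm{opt}\ \Rightarrow\ R(x)\ge\Lambda.\tag{7}
$$

Applied to the output of Lemma 2 for type $(1,3)$, Lemma 3 produces a NETO instance. Each block is a target with a single outcome of its own. The three mixed stages supply the intent, vulnerability, and consequence resources. Each site is a capability, usable against the targets in whose blocks it occurs. A clause without a site receives its own capability, which does not respond to resources. Type $(1,2)$ is the same without consequence resources.

For type $(3,0)$, the sites of Proposition 3 serve directly as capabilities, targets, and outcomes, with one unresponsive dummy of each kind. Distinct clauses are distinct triples, and all other triples have zero loss. We hold one of the two target probabilities at $1/2$ and double the losses.

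### 4.3. Exactness of the Constant

**Theorem 2.** *Let $1\le\Gamma'<\Gamma$ and $\rho\ge1$.*

(a) *Some priced game of type $(r,d)$ has $\nu(\mathcal A)>\Gamma'\sigma(\mathcal A)$ for all stable $\sigma$.*

(b) *In some budget game of type $(r,d)$, every plan with $c\cdot x\le\Gamma'B(\mathcal A)$ has $R_{\mathcal A}(x)>\rho\,\sigma(\mathcal A)$ for all stable $\sigma$.*

*For the last three rows of Table 1, the games can be chosen as NETO instances of the stated kind.*

**Proof.** Take the system of Proposition 3, separated by Lemma 2 if $r=1$. For large $K$ and small $\epsilon$, it has $(1-\epsilon)\,\mathrm{opt}>\Gamma'\,\mathrm{frac}$. Apply Lemma 3, and create one nation with risk $F_j$ for each clause $j$.

Let $\bar x$ and $\lambda$ be optimal primal and dual solutions of the program defining $\mathrm{frac}$. In the budget game, put $B^j=\lambda_j$, so that $B(\mathcal A)=\mathrm{frac}$.

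Let $\sigma$ be stable. Discard the nations with both $\lambda_j=0$ and $\sigma_j<0$. For each variable $s$, let $T_s$ be the set of remaining nations whose clause contains $s$. We have $\sum_{s\in j}\bar x_s\ge1$, with equality whenever $\lambda_j>0$. Hence

$$
\sigma(\mathcal A)\le\sum_s\bar x_s\,\sigma(T_s)\le\sum_s\bar x_s\,\nu(T_s).\tag{8}
$$

One unit of variable $s$ satisfies every clause of $T_s$. In the priced game, this gives $\nu(T_s)\le c_s+M/\Lambda$. So (8) is at most $\mathrm{frac}+o(1)$ as $\Lambda\to\infty$. By (7), $\nu(\mathcal A)\ge(1-\epsilon)\,\mathrm{opt}$ for large $\Lambda$, which proves (a).

In the budget game, complementary slackness gives $B(T_s)=c_s$ whenever $\bar x_s>0$. For these $s$ we have $\nu(T_s)\le M/\Lambda$, so (8) tends to zero. By (7), every plan of cost at most $\Gamma'B(\mathcal A)$ has risk at least $\Lambda$, which proves (b). $\square$

## 5. Computational Complexity

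We now assume that $d\ge1$ and show that the same constant limits every polynomial-time method. We use the following consequence of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998, Feige 1998).

**Label Cover.** *For every $\zeta>0$, there are finite label sets $L$ and $L'$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $\mathcal U,\mathcal V$ and a map $\pi_{uv}:L\to L'$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The task is to distinguish instances in which some labeling satisfies all edges (YES) from those in which none satisfies more than a fraction $\zeta$ (NO).*

Let $\mu_p$ be the law of a random subset that contains each element independently with probability $p$. The next lemma is a variant of Lemma 2.8 of Sachdeva and Saket (2011). We give a short proof by sequential coupling, in the manner of Marton (1986).

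**Lemma 4.** *Let $\eta\in(0,1)$, and let $p_1,\dots,p_s\in(0,1)$ sum to at least $1+\eta$. Let $\mathcal F_i\subseteq2^L$ satisfy $\mu_{p_i}(\mathcal F_i)\ge\eta$. Then there are sets $Z_i\in\mathcal F_i$ whose union misses at most $s^2\ln(1/\eta)/(8\eta)$ elements of $L$.*

**Proof.** We generate sets $Z_i$ with laws $\mu_{p_i}(\cdot\mid\mathcal F_i)$, one element at a time. At element $e$, let $p_{ie}$ be the conditional probability that $e\in Z_i$, given the earlier coordinates of $Z_i$. Lay arcs of lengths $p_{1e},\dots,p_{se}$ end to end on a circle of length one. Draw a fresh uniform point, and put $e$ into $Z_i$ if the point lies in the $i$th arc. Each $Z_i$ then has the required law.

Put $\Delta=\sum_i(p_i-p_{ie})$. The conditional probability that $e$ is missed is

$$
\Big(1-\sum_ip_{ie}\Big)_+\le(\Delta-\eta)_+\le\frac{\Delta^2}{4\eta}\le\frac s{4\eta}\sum_i(p_i-p_{ie})^2.
$$

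Pinsker's inequality and the chain rule for relative entropy give $\mathbb E\sum_e(p_i-p_{ie})^2\le\frac12\ln(1/\mu_{p_i}(\mathcal F_i))$. Summing over $i$ bounds the expected number of missed elements as claimed. $\square$

**Proposition 4.** *For each large fixed $K$, it is NP-hard to distinguish clause systems with $\mathrm{opt}\le D/\Gamma+O(1/K)$ from those with $\mathrm{opt}\ge D-O(1/K)$, even when the sites have total price $O(1)$.*

**Proof.** Let $\kappa$ be the bound of Lemma 4, rounded up, for $\eta=1/K$ and $s=r+d(K+1)$. Put $\delta=K^{-3}$ and $\zeta=\delta^\kappa/(\kappa^2K)$. From a Label Cover instance, create the following variables:

- a site $(u,k,m,H)$ of price $\omega_m\mu_{m/K}(H)/|\mathcal U|$, for each $u\in\mathcal U$, dedicated stage $k$, grade $m$, and $H\subseteq L$;
- a variable $(u,l,Z)$ of price $K\mu_{1/K}(Z)/|\mathcal U|$ in the $l$th mixed stage, for each $u\in\mathcal U$, $l\le d$, and $Z\subseteq L$;
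- a variable $(v,Y)$ of price $K^2\mu_\delta(Y)/|\mathcal V|$ in the first mixed stage, for each $v\in\mathcal V$ and $Y\subseteq L'$.

For each edge $uv$, choose at most one site of $u$ from each dedicated stage, a list of at most $K+1$ variables of $u$ from each mixed stage, and one variable $(v,Y)$. Include this choice as a clause whenever the chosen sets $H$ and $Z$, together with $\pi_{uv}^{-1}(Y)$, cover $L$.

The system has polynomial size. Rounding the prices to rationals within a factor $1+1/K$ does not affect the estimates below.

*YES case.* Set a variable to one if its set contains the label of its vertex, and to zero otherwise. Every clause is satisfied. By (6), the cost is $r\sum_m\omega_mm/K+d+1/K=D/\Gamma+O(1/K)$.

*NO case.* Let $x$ satisfy all clauses. We may assume that its cost is at most $D$.

Fix $u\in\mathcal U$. Let $m_k$ be the largest grade $m$ for which the family $\{H:x(u,k,m,H)<1\}$ has $\mu_{m/K}$-measure at least $1/K$, or zero if there is none. Put

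$$
t_l=K\sum_Z\mu_{1/K}(Z)\,x(u,l,Z),\qquad q_l=\min\{K+1,\lfloor(K-2)/t_l\rfloor\},
$$

with $q_l=K+1$ if $t_l=0$. By Markov's inequality, the family $\mathcal F_l=\{Z:x(u,l,Z)\le t_l/(K-1)\}$ has $\mu_{1/K}$-measure at least $1/K$. Any $q_l$ variables indexed by $\mathcal F_l$ sum to at most $1-1/(K-1)$. By (6), the variables of $u$ cost at least

$$
\frac1{|\mathcal U|}\Big[(1-1/K)\sum_kW(m_k/K)+\sum_lt_l\Big].\tag{9}
$$

Call $u$ *cheap* if $\sum_km_k+\sum_lq_l\ge K+1$. If $u$ is not cheap, then $t_l>0$ and $q_l>(K-2)/t_l-1$ for every $l$. Hence $\sum_km_k/K+\sum_l1/t_l\le(K+d)/(K-2)$. By Lemma 1, (9) is then at least $(D-O(1/K))/|\mathcal U|$. It remains to show that only a fraction $O(1/K)$ of $\mathcal U$ is cheap.

For a cheap $u$, apply Lemma 4 to the families that define the nonzero $m_k$ and to $q_l$ copies of each $\mathcal F_l$. The chosen sets miss a set $N_u$ of at most $\kappa$ labels. For every neighbor $v$ and every $Y\supseteq\pi_{uv}(N_u)$, they form a clause together with $(v,Y)$. This clause can be satisfied only if $x(v,Y)\ge1/K$.

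Call $v$ *light* if $\mu_\delta\{Y:x(v,Y)\ge1/K\}\le1/2$. Every other vertex of $\mathcal V$ costs at least $K/(2|\mathcal V|)$, so all but a fraction $2D/K$ of $\mathcal V$ are light.

Let $v$ be light, and consider the sets $\pi_{uv}(N_u)$ of its cheap neighbors. They are nonempty, since otherwise $x(v,Y)\ge1/K$ for all $Y$. Also, no $\delta^{-\kappa}$ of them are pairwise disjoint. Otherwise a random $Y$ would contain one of them with probability at least $1-(1-\delta^\kappa)^{\delta^{-\kappa}}>1/2$. Let $N_v$ be the union of a maximal disjoint subfamily. It meets all these sets and has size at most $\kappa\delta^{-\kappa}$.

Label each cheap $u$ uniformly from $N_u$ and each light $v$ uniformly from $N_v$, with arbitrary labels where no choice is specified. An edge between a cheap vertex and a light vertex is satisfied with probability at least $\delta^\kappa/\kappa^2=K\zeta$. Such edges therefore form at most a fraction $1/K$ of all edges. By biregularity, at most a fraction $(1+2D)/K$ of $\mathcal U$ is cheap. $\square$

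**Theorem 3.** *Let $r,d\ge1$, and fix $1\le\Gamma'<\Gamma$ and $\rho\ge1$. The following tasks are NP-hard for a single nation in models of type $(r,d)$:*

(a) *approximating $\min_{x\ge0}\{c\cdot x+R(x)\}$ within the factor $\Gamma'$;*

(b) *given $B$, finding a plan of cost at most $\Gamma'B$ whose risk is at most $\rho$ times the least risk attainable with budget $B$.*

*In particular, both tasks are NP-hard for NETO whenever $\Gamma'<1/(1-e^{-1/3})$.*

**Proof.** Take the system of Proposition 4, separated by Lemma 2 if $r=1$. Choose $K$ large and $\epsilon$ small. There is then a rational constant $B$ such that $\mathrm{opt}\le B$ in the YES case and $(1-\epsilon)\,\mathrm{opt}>\Gamma'(B+1/K)$ in the NO case.

Apply Lemma 3 with $\Lambda>\rho KM+\Gamma'(B+1)$. By (7), in the YES case some plan has cost at most $B$ and risk at most $1/(\rho K)$. In the NO case, every plan of cost at most $\Gamma'(B+1/K)$ has risk at least $\Lambda$. Either task distinguishes the two cases. For type $(1,3)$, the instance is a NETO instance by §4.2. $\square$

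## 6. Special Cases

The first row of Table 1 shows that nonconvexity alone does not empty the core. More is true when each target concerns only one nation. The argument is of the lattice type used by Topkis (1987).

**Proposition 5.** *Suppose that NETO has one countermeasure type and no consequence resources, and that the losses at each target fall on a single nation. Then the priced game is submodular, so its Shapley value lies in the core.*

**Proof.** Take plans $(x,y)$ and $(x',y')$ for coalitions $T$ and $T'$, where the first component lists capability efforts and the second lists target efforts. We may assume that neither coalition spends on the targets of outsiders.

Give $T\cup T'$ the capability efforts $\max(x,x')$ and, at the targets of $T\cap T'$, the efforts $\min(y,y')$. Its other targets keep their efforts. Give $T\cap T'$ the efforts $\min(x,x')$ and, at its own targets, $\max(y,y')$.

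Total spending is unchanged, and the risks of nations in only one of the coalitions do not rise. For a path of a nation in both, let $P,P'$ be the capability factors and $Q,Q'$ the target factors. Then

$$
\min(P,P')\max(Q,Q')+\max(P,P')\min(Q,Q')\le PQ+P'Q'.
$$

Hence $\nu(T\cup T')+\nu(T\cap T')\le\nu(T)+\nu(T')$. The Shapley value of a submodular cost game lies in its core (Shapley 1971). $\square$

The examples of §4 have baseline probabilities close to one. Small baseline probabilities give a better ratio.

**Proposition 6.** *If all baseline probabilities in NETO are at most $\bar p<1$, then the priced game has stable shares with $\sigma(\mathcal A)\ge(1-\bar p)\,\nu(\mathcal A)$.*

**Proof.** Obtain the convex function $G_a$ from $R_a$ by replacing each curve (3) with $pe^{-s}$. Since $e^{(1-p)s}\le(1-p)e^s+p\le e^s$, we have

$$
R_a(x/(1-\bar p))\le G_a(x)\le R_a(x).
$$

Let $x^*\ge0$ minimize $c\cdot x+\sum_aG_a(x)$, and take the Lindahl prices $g_a=-\nabla G_a(x^*)\ge0$. Optimality gives $\sum_ag_a\le c$ and $\sum_ag_a\cdot x^*=c\cdot x^*$. Put $\sigma_a=G_a(x^*)+g_a\cdot x^*$. By convexity,

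$$
c\cdot x+R_T(x)\ge\sum_{a\in T}\big(g_a\cdot x+G_a(x)\big)\ge\sigma(T),
$$

so $\sigma$ is stable. The plan $x^*/(1-\bar p)$ has total cost at most $\sigma(\mathcal A)/(1-\bar p)$. $\square$

## 7. Discussion and Recommendations

For NETO with priced resources, a subsidy equal to a fraction $e^{-1/3}$ of the optimal total cost always holds an alliance together, and no smaller fraction always does. With one resource of each class, the corresponding fraction is one third. With one countermeasure type and fixed consequences, no subsidy is needed. A coordinating agency can obtain stable shares, a plan, and a certificate of the plan's quality from a single linear program.

These are worst-case statements. The extremal examples use steep response curves and, for the general model, many resource types. We have also assumed that losses are transferable, that seceding nations gain nothing from the efforts of the others, and that the terrorists do not redirect their attacks.

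Two questions remain open. The first is the exact constant when the number of resource types is fixed and greater than one. The second is the exact multiplier when several resource stocks must all be respected with certainty, for which Remark 1 gives only an upper bound.
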